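\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\brho}{{\boldsymbol{\rho}}}

\title{Log-Timescale Errors in Deep Selective\\ State Space Models Add in Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A deep Mamba model passes its input through many selective-scan cells, and an error in
the timescale of any of them moves the output. Humphries and Midgley bound this effect for one cell
at every sequence length. Applied layer by layer, their bound, or any bound of its kind, gives an
error linear in the depth. We ask whether all layers can be at their worst at once, and we show
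that they cannot. For every architecture built from cells and entrywise Lipschitz maps, we determine
the largest possible change of the output exactly, with no lower bound on the timescales. It is a
sum over paths, and each path contributes an explicit function of the workload of a single-server
queue. For a chain of $K$ cells with inputs bounded by $M$ and log-timescale errors $\rho$, it is
$M\rho\sum_{j<K} j^je^{-j}/j! \sim M\rho\sqrt{2K/\pi}$ to first order in $\rho$. We then let the
network compute its own timescales. If its maps are nonexpansive and $g$ is $M$ times the slope of
the log-timescale, the largest Lipschitz constant at depth $K$ lies between $(1+g^2/2)^{K/2}$ and
$e(1+g^2)^{K/2}$, where the layerwise argument gives $(1+2g)^K$. We also find its sharp asymptotics
for small $g$. The results concern the exact zero-order hold and do not exploit normalisation
layers.
\end{abstract}

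\section{Introduction}
\label{sec:intro}

A selective state space model such as Mamba \cite{gu} is built from scalar recurrences called
cells. At each position a cell moves its state towards an equilibrium, by an amount set by a
timescale. Humphries and Midgley \cite{hm} compare two runs of one cell whose timescales differ by
at most a factor $e^{\rho}$. If the equilibria differ by at most $\eta$ and those of one run are
bounded by $M$, they show that the states differ by at most $\eta+2M(e^{\rho}-1)$ at every length.
They also construct runs whose gaps approach $\eta+2M\tanh(\rho/2)$.

Their construction suggests that depth is expensive. It shows that a cell can pass on the whole
error $\eta$ that it receives and add about $M\rho$ of its own. Any argument that hands only a
radius and a gap from one layer to the next must therefore charge about $KM\rho$ for $K$ layers.
We ask whether a network can really make its cells fail together in this way.

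It cannot, because carrying an error and creating one compete for the same range. A cell creates
error only while its equilibrium is far from its state, and its worst case needs equilibria that
swing between $M$ and $-M$. A signal that already carries a large timescale error cannot come close
to either of these values. To use this, we track the region of the plane in which the two runs of a
signal jointly lie, and we compute its support function exactly.

Theorem~\ref{thm:network} and Proposition~\ref{prop:lower} give the answer for any acyclic network
of cells and entrywise Lipschitz maps. Such maps include projections, convolutions, activations,
gates and residual connections. Over all lengths, the supremum of the gap at a node is
\[
  \sum_{\pi} L_\pi\bigl(\eta+2M\,\Gamma(\brho_\pi)\bigr).
\]
Here $\pi$ runs over the paths from the inputs to the node, $L_\pi$ is the product of the Lipschitz
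constants on $\pi$, and $\brho_\pi$ lists the log-timescale errors of its cells. The function
$\Gamma$ is given in~\eqref{eq:gamma} and satisfies $2\Gamma(\brho)\le\|\brho\|_2$, so the errors
on a path add in quadrature. For a chain of $64$ cells and small $\rho$, the timescales contribute
$6.70M\rho$, against $128M\rho$ from the layerwise bound.

In a selective model the timescale errors are themselves caused by the errors of earlier layers.
Theorem~\ref{thm:lipschitz} closes this loop for nonexpansive maps. Let $\ell$ bound the slope of
each log-timescale and put $g=\ell M$. The Lipschitz constant of every such network stays bounded
as the depth grows if and only if $g=O(K^{-1/2})$. Layerwise arguments need $g=O(K^{-1})$. The
matching lower bound uses Mamba's softplus timescale with fixed weights.

Section~\ref{sec:setting} defines the networks. Section~\ref{sec:gap} determines the largest gap,
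and Section~\ref{sec:lipschitz} treats the Lipschitz constant. The two constructions that show
sharpness are in Appendix~\ref{app:proofs}.

\section{Setting}
\label{sec:setting}

\subsection{The selective cell}

We use the cell of \cite{hm}, which comes from the exact zero-order hold. With a decay rate
$\lambda>0$, timescales $\Delta_t>0$ and equilibria $c_t$, its state follows
\begin{equation}
\label{eq:cell}
  h_t=e^{-x_t}h_{t-1}+(1-e^{-x_t})\,c_t,\qquad x_t=\lambda\Delta_t .
\end{equation}
A tilde marks the quantities of a second, perturbed run. The cell satisfies the log condition with
constant $\rho>0$ if $|\log\Delta_t-\log\tilde\Delta_t|\le\rho$ for all $t$. We assume no lower or
upper bound on the timescales.

\subsection{Networks of cells}

A network is a finite ordered list of nodes. Each node $v$ carries a real signal $v_t$, with
$v_t=0$ for $t<0$. The inputs come first, and every other node is a cell or a map. A cell
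follows~\eqref{eq:cell} with the signal of an earlier node as its equilibrium, and it has its own
timescales and its own constant $\rho_v$. A map computes
$v_t=\phi(u^1_{t-d_1},\dots,u^n_{t-d_n})$ from earlier nodes $u^j$ and lags $d_j\ge0$, where
\begin{equation}
\label{eq:entrywise}
  \phi(0)=0,\qquad |\phi(y)-\phi(y')|\le\sum_{j=1}^n L_j\,|y_j-y'_j| .
\end{equation}
The architecture consists of the nodes, their connections and lags, and the constants $L_j$ and
$\rho_v$.

A path to $v$ is a sequence of connections that leads from an input to $v$. An input has one path,
the empty one. The weight $L_\pi$ of a path is the product of the constants $L_j$ of its connections
into maps. The list $\brho_\pi$ holds the constants of its cells, starting from the input. A chain
is a network with one input and no maps in which each cell reads the preceding node.

We write $L_v=\sum_\pi L_\pi$ for the total weight of the paths to $v$. Each step
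of~\eqref{eq:cell} is a convex combination, so inputs bounded by $M$ give $|v_t|\le ML_v$ by
induction (compare \cite[Lemma~4.4]{horbatko}). Condition~\eqref{eq:entrywise} is needed only on a
box that contains the resulting ranges of both runs. It therefore covers products, such as Mamba's
input term, readout and gate. A bias can be supplied by a constant input. The block certificate of
\cite[Corollary~8]{hm} is assembled from entrywise constants of this kind.

\section{The largest gap at every depth}
\label{sec:gap}

We call $|v_t-\tilde v_t|$ the gap at $v$. We bound $|pv_t-q\tilde v_t|$ for all $p,q\ge0$ at once,
and the gap is the case $p=q=1$. For a common input in $[-1,1]$ the best bound is $|p-q|$. We first
describe how one cell changes such a bound.

\subsection{The cell lemma}

For $\rho>0$ put $\alpha=\cosh(\rho/2)$, $\beta=2\sinh(\rho/2)$ and $\tau=\beta/\alpha$. Let $E$ be
an exponential random variable with mean $1$. For an even continuous function $w$, let
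$\hat w=T_\rho w$ be the even function given for $y\ge0$ by
\begin{equation}
\label{eq:T}
  \hat w(y)=\frac1\alpha\,\E\,w\bigl((y-\tau E)^++\rho\bigr)
  =\frac{e^{-y/\tau}}{\alpha}\,w(\rho)+\frac1\beta\int_0^y e^{-(y-s)/\tau}\,w(s+\rho)\,ds .
\end{equation}
Equivalently, $\hat w$ solves
\begin{equation}
\label{eq:ode}
  \alpha\hat w(y)+\beta\hat w'(y)=w(y+\rho)\quad(y\ge0),\qquad \hat w'(0)=0 .
\end{equation}
Starting from $w_\emptyset(y)=e^{-|y|/2}$, we define for a list $\brho=(\rho_1,\dots,\rho_K)$
\[
  w_\brho=T_{\rho_K}\cdots T_{\rho_1}w_\emptyset,\qquad
  V_\brho(p,q)=p+q-2\sqrt{pq}\;w_\brho\Bigl(\log\frac pq\Bigr),\qquad
  \Gamma(\brho)=1-w_\brho(0),
\]
with $V_\brho=p+q$ when $pq=0$. Thus $V_\emptyset=|p-q|$ and $V_\brho(1,1)=2\Gamma(\brho)$.

Lemma~\ref{lem:cell} gives the differential inequality that makes these functions valid bounds,
and the case of equality that makes them exact.

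\begin{lemma}[One more cell]
\label{lem:cell}
Each $V=V_\brho$ is symmetric, convex and positively homogeneous, and $|p-q|\le V\le p+q$. The
function $\hat V=V_{(\brho,\rho)}$ is $C^2$ for $p,q>0$, where it satisfies
\begin{equation}
\label{eq:bellman}
  p\,\partial_p\hat V(p,q)+rq\,\partial_q\hat V(p,q)\ \ge\ V(p,rq)
  \qquad\text{for } e^{-\rho}\le r\le e^{\rho}.
\end{equation}
Equality holds when $p\ge q$ and $r=e^{-\rho}$.
\end{lemma}

\begin{proof}
The main step is to show that $T_\rho$ preserves a monotonicity property of $m=w/4-w''$. We prove
by induction that $w=w_\brho$ is smooth on $(0,\infty)$, that $0\le w\le w_\emptyset$, and that $m$
is nonnegative and nonincreasing on $(0,\infty)$. This holds for the empty list, where $m=0$ on
$(0,\infty)$ and $w'(0+)=-\frac12$. For every other list, \eqref{eq:ode} shows that $w'(0)=0$ and
that $w$ is $C^2$ on $\mathbb R$.

Assume the claim for $w$ and let $\hat w=T_\rho w$, which is nonnegative and smooth on
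$[0,\infty)$. For $y>0$ we have $\alpha w_\emptyset+\beta w_\emptyset'=e^{-(y+\rho)/2}\ge w(y+\rho)$.
Since also $w_\emptyset(0)\ge\hat w(0)$, comparison with~\eqref{eq:ode} gives
$\hat w\le w_\emptyset$.

By~\eqref{eq:ode}, the function $\hat m=\hat w/4-\hat w''$ satisfies
$\alpha\hat m+\beta\hat m'=m(y+\rho)$ for $y\ge0$, and $\hat w(0)=w(\rho)/\alpha$ and
$\hat w''(0)=w'(\rho)/\beta$. The derivative of $\frac12\sinh(y/2)w-\cosh(y/2)w'$ is $\cosh(y/2)m$,
so
\[
  \alpha\beta\,\hat m(0)=\frac\beta4\,w(\rho)-\alpha w'(\rho)
  =-w'(0+)+\int_0^\rho\cosh(y/2)\,m(y)\,dy\ \ge\ \beta\,m(\rho).
\]
Solving the equation for $\hat m$ gives
\[
  \hat m(y)=e^{-y/\tau}\Bigl(\hat m(0)-\frac{m(\rho)}\alpha\Bigr)
   +\frac1\alpha\,\E\,m\bigl((y-\tau E)^++\rho\bigr).
\]
Both terms are nonnegative and nonincreasing, which completes the induction.

The bounds on $w$ give the bounds on $V$. Symmetry and homogeneity hold by definition. For a
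nonempty list, $\partial_p^2V(p,1)=2p^{-3/2}m(\log p)\ge0$, and with homogeneity this gives
convexity.

The left side of~\eqref{eq:bellman} is affine in $r$ and the right side is convex, so it suffices
to take $r=e^{-s}$ with $s=\pm\rho$. With $y=\log(p/q)$, subtracting $p+rq$ and dividing by
$-2\sqrt{rpq}$ turns~\eqref{eq:bellman} into
\[
  \cosh(s/2)\,\hat w(y)+2\sinh(s/2)\,\hat w'(y)\le w(y+s).
\]
This inequality is unchanged by $(y,s)\mapsto(-y,-s)$, so we assume $y\ge0$. For $s=\rho$ it is the
equality~\eqref{eq:ode}. For $s=-\rho$, by~\eqref{eq:ode} again, it says that
\[
  D(y)=w(y-\rho)+w(y+\rho)-2\alpha\hat w(y)
\]
is nonnegative. We have $D(0)=0$ and
\[
  \alpha D(y)+\beta D'(y)=(\alpha w+\beta w')(y-\rho)-(\alpha w-\beta w')(y+\rho).
\]
For the empty list the right side is $2\sinh(y/2)$ when $y<\rho$ and $0$ when $y>\rho$. For any
other list, the two functions $s\mapsto\cosh(s/2)w(y\pm s)\mp2\sinh(s/2)w'(y\pm s)$ agree at $s=0$
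and have derivatives $2\sinh(s/2)m(y\pm s)$. The right side therefore equals
\[
  \int_0^\rho2\sinh(s/2)\bigl(m(y-s)-m(y+s)\bigr)\,ds .
\]
This is nonnegative, because $m$ is even and nonincreasing on $[0,\infty)$ and $|y-s|\le y+s$. In
both cases $e^{y/\tau}D(y)$ is nondecreasing, hence $D\ge0$.
\end{proof}

Let $\tilde x=rx$ with $x>0$ and $|\log r|\le\rho$. We integrate~\eqref{eq:bellman} along the curve
$(pe^{-s},qe^{-rs})$ and use the convexity and homogeneity of $V$. This gives
\begin{equation}
\label{eq:step}
  \hat V(p,q)-\hat V(e^{-x}p,\,e^{-\tilde x}q)
  \ \ge\ \int_0^x V(pe^{-s},\,rqe^{-rs})\,ds
  \ \ge\ V\bigl((1-e^{-x})p,\,(1-e^{-\tilde x})q\bigr),
\end{equation}
which extends to $pq=0$ by continuity.

\subsection{The map lemma}

A nonlinear map can fold a signal, so it does not preserve individual linear inequalities.
Lemma~\ref{lem:map} puts our family of inequalities into a form that it does preserve.

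\begin{lemma}[Absolute values]
\label{lem:map}
Let $U$ be a linear combination of functions $V_\brho$ with nonnegative coefficients, and suppose
that $|pu-q\tilde u|\le U(p,q)$ for all $p,q\ge0$. Then
$(p-q)|u|+q|u-\tilde u|\le U(p,q)$ whenever $p\ge q\ge0$.
\end{lemma}

\begin{proof}
The left side is the larger of $|pu-q\tilde u|$ and $|(p-2q)u+q\tilde u|$, so we bound the latter.
Put $\mu=U(1,0)$. Then $|u|,|\tilde u|\le\mu$, and $U(p,q)\ge\mu|p-q|$ by Lemma~\ref{lem:cell}. If
$p\ge2q$, we get $|(p-2q)u+q\tilde u|\le\mu(p-q)\le U(p,q)$.

If $p<2q$, consider $f(s)=U(p-q+s,s)$ for $s\ge0$. It is convex and satisfies
$f(s)\ge\mu(p-q)=f(0)$, so it is nondecreasing. The hypothesis and the symmetry of $U$ give
\[
  |(2q-p)u-q\tilde u|\le U(q,2q-p)=f(2q-p)\le f(q)=U(p,q).\qedhere
\]
\end{proof}

\subsection{The network theorem}

Theorem~\ref{thm:network} bounds the gap at every node by a sum over paths. The timescales are
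arbitrary positive sequences, and it does not matter how they were computed.

\begin{theorem}[Network bound]
\label{thm:network}
Suppose that every input $u$ satisfies $|\tilde u_t|\le M$ and $|u_t-\tilde u_t|\le\eta$ for all
$t$, and that every cell satisfies its log condition. Then for every node $v$ and every $t$,
\begin{equation}
\label{eq:main}
  |v_t-\tilde v_t|\le\sum_{\pi\text{ a path to }v}L_\pi\bigl(\eta+2M\,\Gamma(\brho_\pi)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We first remove $\eta$ and then argue by induction over the nodes. Consider a third run with the
perturbed inputs and the nominal timescale sequences. By~\eqref{eq:cell}
and~\eqref{eq:entrywise}, it stays within $\eta L_v$ of the nominal run at $v$. We may therefore
assume that $\eta=0$.

Put $U_v=M\sum_\pi L_\pi V_{\brho_\pi}$, with the sum over the paths to $v$. We claim that
\begin{equation}
\label{eq:invariant}
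  |pv_t-q\tilde v_t|\le U_v(p,q)\qquad\text{for all } t\text{ and all } p,q\ge0 .
\end{equation}
This holds for $t<0$, and it holds for an input, where $U_v=M|p-q|$.

Let $v$ be a map, so that $U_v=\sum_jL_jU_{u^j}$. For $p\ge q$, condition~\eqref{eq:entrywise} and
Lemma~\ref{lem:map} give
\begin{align*}
  |pv_t-q\tilde v_t|&\le(p-q)|v_t|+q|v_t-\tilde v_t|\\
  &\le\sum_jL_j\Bigl((p-q)\,|u^j_{t-d_j}|+q\,|u^j_{t-d_j}-\tilde u^j_{t-d_j}|\Bigr)\le U_v(p,q).
\end{align*}
For $p\le q$ we exchange the runs and use the symmetry of the bounds.

Let $v$ be a cell with equilibrium $c$. By~\eqref{eq:cell} and induction on $t$,
\[
  |pv_t-q\tilde v_t|\le U_v(e^{-x_t}p,\,e^{-\tilde x_t}q)
   +U_c\bigl((1-e^{-x_t})p,\,(1-e^{-\tilde x_t})q\bigr).
\]
The paths to $v$ are the paths to $c$ with $\rho_v$ appended to their lists. Applying
\eqref{eq:step} to each path bounds the right side by $U_v(p,q)$. This
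proves~\eqref{eq:invariant}, and $p=q=1$ gives the theorem.
\end{proof}

The bound is exact for every architecture and all values of its constants.

\begin{proposition}[Lower bound]
\label{prop:lower}
Fix an architecture and a node $v$, and let every map be linear, $\phi(y)=\sum_jL_jy_j$. Then the
supremum of $|v_t-\tilde v_t|$, over all $t$ and all pairs of runs that satisfy the hypotheses of
Theorem~\ref{thm:network}, equals the right side of~\eqref{eq:main}.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Each cell first alternates between the two extreme
timescale ratios, as in \cite[Proposition~4]{hm}. It then keeps one ratio for a while, giving up
some of its gap in order to move to the position that the next cell needs.

\subsection{The size of the constant}

Let $E_1,\dots,E_K$ be independent exponential variables with mean $1$, and put
$\tau_k=2\tanh(\rho_k/2)$. Iterating~\eqref{eq:T} gives
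\begin{equation}
\label{eq:gamma}
  \Gamma(\brho)=1-\frac{\E\,e^{-X/2}}{\prod_{k=1}^K\cosh(\rho_k/2)},
  \qquad
  X=\max_{1\le j\le K}\Bigl(\rho_j+\sum_{k<j}(\rho_k-\tau_kE_k)\Bigr).
\end{equation}
Indeed, $X$ is the last value $X_0$ of the recursion $X_K=0$,
$X_{k-1}=(X_k-\tau_kE_k)^++\rho_k$. This is Lindley's recursion \cite{lindley} for the work in a
single-server queue just after each arrival. The cells are the customers, and their log-timescale
errors are the service times. For $K=1$ we get $\Gamma=\tanh(\rho/2)$, the value that the numerical
search of \cite{hm} suggests.

Let $Y$ be defined like $X$ with $\rho_k$ in place of $\tau_k$, and put $\sigma(\brho)=\E Y$ and
$\sigma(\emptyset)=0$. The function $\sigma$ is positively homogeneous. Bounded convergence
in~\eqref{eq:gamma} shows that $2\Gamma(\varepsilon\brho)/\varepsilon\to\sigma(\brho)$ as
$\varepsilon\to0$. Proposition~\ref{prop:size} evaluates this slope, and it gives the limit of
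$\Gamma$ in terms of the standard normal distribution function $\Phi$.

\begin{proposition}[Addition in quadrature]
\label{prop:size}
(i) For every list, $2\Gamma(\brho)\le\sigma(\brho)\le\|\brho\|_2$.
(ii) For $K$ equal entries $\rho$, we have $\sigma(\brho)=\rho\sum_{j=0}^{K-1}j^je^{-j}/j!$, with
$0^0=1$.
(iii) If $\|\brho\|_\infty/\|\brho\|_2\to0$, then $\sigma(\brho)/\|\brho\|_2\to\sqrt{2/\pi}$. If
also $\|\brho\|_2\to R<\infty$, then $\Gamma(\brho)\to2\Phi(R/2)-1$.
\end{proposition}

\begin{proof}
For (i), take two runs of a chain with a common input and interpolate their log-timescales in $n$
equal stages. Theorem~\ref{thm:network} bounds the gap across each stage, so
Proposition~\ref{prop:lower} gives $\Gamma(\brho)\le n\Gamma(\brho/n)$. Letting $n\to\infty$ proves
the first inequality. For $y\ge0$ we have $\E\bigl((y-\rho E)^++\rho\bigr)^2=y^2+\rho^2$, since both
sides solve $f+\rho f'=(y+\rho)^2$ with $f(0)=\rho^2$. The recursion for $Y$ then gives
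$\E Y^2=\|\brho\|_2^2$, which proves the second.

For (ii), put $S_j=\sum_{k\le j}\rho_k(1-E_k)$, so that $Y=\rho+\max_{0\le j<K}S_j$. For a random
walk with independent, identically distributed and integrable steps, Kac's formula \cite{kac} states
that $\E\max_{0\le j\le n}S_j=\sum_{j=1}^n\E S_j^+/j$. Here
\[
  \E S_j^+=\frac{\rho}{(j-1)!}\int_0^j(j-s)s^{j-1}e^{-s}\,ds=\frac{\rho\,j^je^{-j}}{(j-1)!}.
\]

For (iii), we use the invariance principle \cite{prokhorov}. For a triangular array of independent
centred variables with total variance $1$ that satisfies Lindeberg's condition, the largest partial
sum converges in law to $|Z|$, with $Z$ standard normal. The variables $\rho_k(1-E_k)/\|\brho\|_2$
form such an array, and $|Y-\max_{0\le j\le K}S_j|\le2\|\brho\|_\infty$. Hence $Y/\|\brho\|_2$
converges in law to $|Z|$. Its second moment is $1$, so its mean converges to $\sqrt{2/\pi}$.

If $\|\brho\|_2\to R$, then $\E|X-Y|\le\sum_k(\rho_k-\tau_k)\le\sum_k\rho_k^3/12\to0$. The numerator
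in~\eqref{eq:gamma} therefore tends to $\E e^{-R|Z|/2}=2e^{R^2/8}\Phi(-R/2)$, and the denominator
tends to $e^{R^2/8}$.
\end{proof}

\subsection{Comparison with layerwise bounds}

Applying \cite[Theorem~3]{hm} node by node gives~\eqref{eq:main} with $\sum_k(e^{\rho_k}-1)$ in
place of $\Gamma(\brho)$. For a chain with equal constants, the term in $\rho$ is $2KM\rho$ to first
order. By \cite[Proposition~4]{hm}, composing any other one-cell bound that depends only on $\eta$,
$M$ and $\rho$ gives at least $KM\rho$. The exact coefficients of $M\rho$ for $K=1$, $2$, $4$, $8$
and $64$ are $1$, $1.37$, $1.86$, $2.54$ and $6.70$. By Proposition~\ref{prop:size}(iii), a gap
of order $M$ first becomes possible at depths of order $\rho^{-2}$, whereas layerwise bounds become
trivial at depths of order $\rho^{-1}$.

For a linear map, $\sum_jL_j$ can be taken to be its Lipschitz constant in the sup-norm.
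Remark~\ref{rem:sup} shows that for nonlinear maps the sup-norm constant cannot
replace~\eqref{eq:entrywise}.

\begin{remark}[The entrywise condition is needed]
\label{rem:sup}
Take one input $u$ and cells $h^1,\dots,h^K$, and put $h^0=0$. Let the equilibrium of $h^k$ be the
median of $h^{k-1}-M/2$, $u$ and $h^{k-1}+M/2$. This map fixes $0$ and is $1$-Lipschitz in the
sup-norm. When $|h^{k-1}|\le M/2$ and $u=\pm M$, its value is $h^{k-1}\pm M/2$. We treat the cells
in order, giving the earlier ones negligible timescales while $u$ alternates between $M$ and $-M$.
The construction of \cite[Proposition~4]{hm}, with $M/2$ in place of $M$, then brings $h^k-h^{k-1}$
arbitrarily close to $\frac M2\tanh(\rho/2)$ in one run and to its negative in the other. As long
as $K\tanh(\rho/2)\le1$, the final gap approaches $KM\tanh(\rho/2)$, which is linear in $K$.
\end{remark}

\section{From the gap to a Lipschitz constant}
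\label{sec:lipschitz}

We now let the network compute its timescales, so that only the inputs are perturbed. A network is
selective with slope $\ell$ if each cell has an earlier node $z$, its pre-activation, and its
$\log\Delta_t$ is an $\ell$-Lipschitz function of $z_t$. Mamba's timescale
$\mathrm{softplus}(b+\ell z_t)$ has this property for every bias $b$ \cite[Lemma~6]{hm}. A network
is nonexpansive if $\sum_jL_j\le1$ for each map, in which case $L_v\le1$ for every node.

The level of an input is $0$, and the level of a map is the largest level of its arguments. The
level of a cell is one more than the larger of the levels of its equilibrium and its pre-activation.
The depth of a network is its largest level.

Consider all nonexpansive selective networks with slope $\ell$ and depth at most $K$, of any width.
Consider two input sequences with values in $[-M,M]$ at sup-norm distance $\eta>0$. We write
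$\Lambda_K(g)$ for the supremum of $|v_t-\tilde v_t|/\eta$ over these networks and inputs and over
all $v$ and $t$. By rescaling the signals, it depends on $\ell$ and $M$ only through $g=\ell M$.

Composing \cite[Theorem~3]{hm} gives $\Lambda_K(g)\le(1+2g)^K$. Theorem~\ref{thm:lipschitz} shows
that for small $g$ the true growth rate is quadratic in $g$, and it identifies the constant.

\begin{theorem}[Lipschitz constant at depth $K$]
\label{thm:lipschitz}
For every $g>0$ and $K\ge1$,
\[
  (1+g^2/2)^{K/2}\le\Lambda_K(g)\le e\,(1+g^2)^{K/2}.
\]
Moreover, with $H(a)=\log a+1/a-1$,
\[
  H\bigl(\Lambda_K(g)\bigr)=\bigl(1+o(1)\bigr)\,\frac{g^2K}{\pi}
\]
as $g\to0$ and $K\to\infty$, at any relative rate.
\end{theorem}

For $K=64$ and $g=1/8$, the upper bound is below $4.5$, while the layerwise bound is about
$1.6\times10^{6}$. If $K\to\infty$ and $g^2K$ converges to $s$, then $\Lambda_K(g)$ converges to
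the solution $a\ge1$ of $H(a)=s/\pi$. If $g\to0$ and $g^2K\to\infty$, then
$\log\Lambda_K(g)\sim g^2K/\pi$.

The proof encloses $\Lambda_K(g)$ between two recursions. For a list $\mathbf a$ of positive
numbers, let $N^+(\mathbf a)$ be the largest value of $\sigma$ on its sublists, taken in their
original order. Let $N^-(\mathbf a)=\E|\sum_ja_j\xi_j|$, with independent uniform signs $\xi_j$.
We define
\begin{equation}
\label{eq:recursion}
  a^{\pm}_0=1,\qquad a^{\pm}_k=1+g\,N^{\pm}(a^{\pm}_0,\dots,a^{\pm}_{k-1}).
\end{equation}

\begin{lemma}[The two recursions]
\label{lem:sandwich}
We have $a_K^-\le\Lambda_K(g)\le a_K^+$. The lower bound holds already for networks with softplus
timescales and no maps.
\end{lemma}

\begin{proof}
We prove the upper bound here and the lower bound in Appendix~\ref{app:selective}. We show by
induction on $k$ that every node of level at most $k$ has gap at most $\eta a_k^+$. This holds for
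$k=0$ because $L_v\le1$. If it holds below $k$, then each cell of level $j\le k$ satisfies the log
condition with constant $\ell\eta a^+_{j-1}$. The levels of the cells on a path increase strictly.
For a path to a node of level at most $k$, the list $\brho_\pi$ is therefore a sublist of
$\ell\eta\,(a_0^+,\dots,a^+_{k-1})$. Theorem~\ref{thm:network} and Proposition~\ref{prop:size}(i)
bound the gap by $\eta+M\ell\eta\,N^+(a_0^+,\dots,a^+_{k-1})=\eta a_k^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
We show that both recursions obey the same asymptotics. Put $\kappa=\sqrt{2/\pi}$. Both functions
$N^{\pm}$ satisfy
\begin{equation}
\label{eq:N}
  0\le N(\mathbf a)\le\|\mathbf a\|_2,\qquad
  N(\mathbf a)/\|\mathbf a\|_2\to\kappa\quad\text{as }\|\mathbf a\|_\infty/\|\mathbf a\|_2\to0 .
\end{equation}
For $N^-$ this follows from the second moment and Lindeberg's central limit theorem. For $N^+$ it
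follows from Proposition~\ref{prop:size}. We apply part (i) to sublists of norm at most
$\kappa\|\mathbf a\|_2$, and part (iii) to the others, which include the whole list.

Let $a_k$ be either sequence in~\eqref{eq:recursion} and put $A_k=\sum_{j<k}a_j^2$. Then
$1\le a_k\le1+g\sqrt{A_k}$. We use the identity
\begin{equation}
\label{eq:H}
  H(1+s)=\int_0^{s^2}\frac{dr}{2(1+\sqrt r)^2}\qquad(s\ge0).
\end{equation}

For the upper bound, put $s_k=g\sqrt{A_k}$, so that $s_0=0$ and
$s_{k+1}^2-s_k^2\le g^2(1+s_k)^2$. Since $\bigl(1+\sqrt{s_k^2+r}\bigr)^2\ge(1+s_k)^2+r$,
identity~\eqref{eq:H} gives $H(1+s_{k+1})-H(1+s_k)\le\frac12\log(1+g^2)$. Hence
\[
  \log a_K^+-1\le H(a_K^+)\le H(1+s_K)\le\frac K2\log(1+g^2).
\]

For the lower bound we use Szarek's inequality $N^-(\mathbf a)\ge\|\mathbf a\|_2/\sqrt2$
\cite{szarek}. With $B_k=1+g^2A_k/2$, it gives $(a_k^-)^2\ge B_k$. Therefore
$B_{k+1}\ge(1+g^2/2)B_k$ and $(a_K^-)^2\ge(1+g^2/2)^K$.

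For the asymptotics, take either sequence and now put $s_k=\kappa g\sqrt{A_k}$. Since $A_k\ge k$,
we have $\max_{j<k}a_j/\sqrt{A_k}\le k^{-1/2}+g$. By~\eqref{eq:N}, it follows that
$a_k=1+(1+o(1))s_k$, where $o(1)$ tends to $0$ with $k^{-1/2}+g$. Also
\[
  s_{k+1}^2-s_k^2=\kappa^2g^2a_k^2\le g^2(1+s_k)^2,
\]
so $1+s_k\le1+s_{k+1}\le(1+g)(1+s_k)$. By~\eqref{eq:H}, the increment $H(1+s_{k+1})-H(1+s_k)$
always lies in $[0,g^2/2]$, and it equals $(1+o(1))\kappa^2g^2/2=(1+o(1))g^2/\pi$. Summing over
$k<K$ gives $H(1+s_K)=(1+o(1))g^2K/\pi$ as $g\to0$ and $K\to\infty$.

Finally, a change of variable in~\eqref{eq:H} shows that $H(1+\theta s)/H(1+s)$ lies between $1$
and $\theta^2$ for all $\theta,s>0$. Hence $H(a_K)/H(1+s_K)\to1$. Since $H$ increases on
$[1,\infty)$, Lemma~\ref{lem:sandwich} completes the proof.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Bounds on selective scans.}
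The closest work is that of Humphries and Midgley \cite{hm}. The log condition, the observation that
it removes the need for a lower bound on the timescale, and the alternating construction are theirs.
They treat one cell and one block. Cao et al.\ \cite{cao} treat one layer under an additive
perturbation of the timescale. Pethick \cite[Theorem~B.10]{pethick} gives a Lipschitz constant for a
gated state space layer that is independent of the length, under a cap on the gate.

The bounds for deep models that we know of proceed layer by layer. Piaseczny et al.\
\cite{piaseczny} obtain the depth dependence of their smoothness constants in this way. Bendahi et
al.\ \cite{bendahi} accumulate stability bounds over the layers of state space neural operators, and
their experiments show no comparable amplification. We know of no earlier exact value, or
square-root law in the depth, for timescale errors in selective networks.

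\paragraph{Composition of likelihood ratios.}
The output of a chain is the expected input at a random position, reached by going back through $K$
successive waiting times. The log condition bounds the ratio of their hazard rates in the two runs.
For a chain, the order $\rho\sqrt K$ is therefore what one expects from bounds on total variation by
the Hellinger process \cite{kls} and from advanced composition in differential privacy \cite{drv}.
The limit $2\Phi(R/2)-1$ is familiar from Gaussian differential privacy \cite{drs}. The factor
$\sqrt{2K/\pi}$ also governs the maximal variation of a bounded martingale \cite{mz}.

Kairouz, Oh and Viswanath \cite{kov} find the exact composition bound when each likelihood ratio is
bounded. Dong, Durfee and Rogers \cite{ddr} describe the adaptive optimum for exponential mechanisms
by a recursion. Our functions $V_\brho$ play the role of the privacy profiles in these works, and
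\eqref{eq:bellman} is a dynamic programming inequality in the same spirit. A bounded hazard ratio
does not bound the likelihood ratio, so their results do not apply to a cell. A network with
nonlinear maps also has no representation as an average of its inputs. Lemma~\ref{lem:map} replaces
that representation by stability under normal contractions, an idea from the theory of Dirichlet
spaces \cite{bd}.

\section{Limitations}
\label{sec:limitations}

Theorem~\ref{thm:network} knows the range of a signal only through the Lipschitz constants that
precede it. A normalisation layer can make the range far smaller, and a layerwise bound that uses
this can be tighter than ours. Theorem~\ref{thm:lipschitz} assumes nonexpansive maps, which isolates
the cost of selectivity but is not a property of unconstrained trained models. We report no
experiments and do not claim to remove the slack in the certificates of \cite{hm}.

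Our cells use the exact zero-order hold, real transitions and real arithmetic. We do not treat the
exponential-Euler input term of Mamba's released code, where the timescale also rescales the
equilibrium.

Both constructions use widely separated timescales and very long sequences.
Proposition~\ref{prop:lower} chooses the timescales of different cells independently, and the
network of Appendix~\ref{app:selective} has $K+1$ inputs. Our upper bounds still hold under a limit
on the length or the width, or when cells share timescales, but they need not be sharp there.

\section{Conclusion}
\label{sec:conclusion}

The worst cases of successive cells are incompatible. Along each path of a network, log-timescale
errors add in quadrature, and the largest gap over all lengths is exactly the path
sum~\eqref{eq:main}. When a nonexpansive network computes its own timescales, the same effect makes
the growth rate of its worst-case Lipschitz constant $g^2/\pi$ per layer, to leading order in $g$.
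A guarantee that holds at every depth and length therefore allows $g$ of order $K^{-1/2}$ and no
more. It remains to find the corresponding exact bound when normalisation layers limit the range of
each signal.

\section*{Use of generative AI}

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been
machine-checked.

\appendix

\section{The lower bounds and their proofs}
\label{app:proofs}

\subsection{Proof of the lower bound on the gap}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We allow two limiting steps. A cell holds if $x_t=\tilde x_t=0$, and it copies its equilibrium if
$x_t=\tilde x_t=\infty$. A finite run depends continuously on the transitions $e^{-x_t}$. At the end
of the construction we can therefore replace these steps by steps with equal, positive and finite
timescales, at an arbitrarily small cost.

We first take $\eta=0$. A program for a node $v$ is a nonempty finite sequence of steps. Each step
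specifies common input values in $[-M,M]$ and admissible pairs $(x,\tilde x)$ for the cells up to
$v$ in the order of the nodes. A pair $(y,\tilde y)$ is reachable at $v$ if some program ends with
$(v_t,\tilde v_t)=(y,\tilde y)$, whatever happened before the program began. Let $J_v(p,q)$ be the
supremum of $py-q\tilde y$ over the reachable pairs.

The pair $(0,0)$ is reachable, by letting all cells copy while the inputs are $0$ for long enough.
Every reachable pair lies in $[-ML_v,ML_v]^2$. Thus $J_v$ is finite, continuous and positively
homogeneous. It is also symmetric, since we can exchange the runs and negate the inputs. We prove by
induction over the nodes that $J_v\ge U_v$, with $U_v$ as in~\eqref{eq:invariant}. For an input,
both sides equal $M|p-q|$.

Let $v$ be a map. For each earlier cell or input $u$, let $\nu_u$ be the total weight of the routes
from $u$ to $v$ that pass only through maps. Then $U_v=\sum_u\nu_uU_u$. If all cells hold and the
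inputs stay constant for more steps than the sum of all lags, then $v_t=\sum_u\nu_uu_t$ in each run.
We can load any reachable pairs into all these cells at once. To do so we run their programs from
the latest cell to the earliest, and we let each cell hold once it is loaded. We then set the inputs
and wait. Hence $J_v\ge\sum_u\nu_uJ_u\ge U_v$.

Let $v$ be a cell with equilibrium $c$, and put $Q=e^{\rho_v}$. We run a program for $v$ and then a
program for $c$. During the second program $v$ holds, except on the last step, where it uses an
admissible pair $(x,\tilde x)$. Since $J_c\ge U_c$, this shows that
\begin{equation}
\label{eq:reach}
  J_v(p,q)\ge J_v(e^{-x}p,\,e^{-\tilde x}q)+U_c\bigl((1-e^{-x})p,\,(1-e^{-\tilde x})q\bigr).
\end{equation}

At $p=q=1$ we apply~\eqref{eq:reach} twice, with the pairs $(Q\varepsilon,\varepsilon)$ and
$(\varepsilon,Q\varepsilon)$. Writing $a=e^{-Q\varepsilon}$ and $b=e^{-\varepsilon}$, we get
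\[
  (1-ab)\,J_v(1,1)\ge U_c(1-a,\,1-b)+U_c\bigl(a(1-b),\,b(1-a)\bigr).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $(Q+1)J_v(1,1)\ge2U_c(Q,1)$. By
symmetry and homogeneity, both partial derivatives of $U_v$ at $(1,1)$ equal $U_v(1,1)/2$. The case
of equality in~\eqref{eq:bellman}, summed over paths, then gives $(Q+1)U_v(1,1)=2U_c(Q,1)$. Hence
$J_v\ge U_v$ on the diagonal $p=q$.

For $p>q>0$, put $r=1/Q$ and $s^*=\log(p/q)/(1-r)$. The curve $(pe^{-s},qe^{-rs})$ first meets the
diagonal at $s=s^*$. We apply~\eqref{eq:reach} $n$ times with the pair $(s^*/n,\,rs^*/n)$ and let
$n\to\infty$. The terms in $U_c$ form a Riemann sum, and we obtain
\[
  J_v(p,q)\ge U_v(pe^{-s^*},\,qe^{-rs^*})+\int_0^{s^*}U_c(pe^{-s},\,rqe^{-rs})\,ds=U_v(p,q).
\]
The last step is again the case of equality in~\eqref{eq:bellman}. Symmetry and continuity give the
remaining $(p,q)$, which completes the induction. The inequality $J_v(1,1)\ge U_v(1,1)$ is the
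proposition for $\eta=0$.

For $\eta>0$ we add $\eta$ to every nominal input. We also precede the program by a phase, longer
than the sum of all lags, in which every cell copies. By linearity and induction over the nodes, the
addition shifts the nominal signal at each node $u$ by exactly $\eta L_u$ from the end of this phase
onwards. It therefore adds $\eta L_v$ to $v_t-\tilde v_t$.
\end{proof}

\subsection{Proof of the lower bound on the Lipschitz constant}
\label{app:selective}

\begin{proof}[Proof of the lower bound in Lemma~\ref{lem:sandwich}]
We use chains of lengths $0,1,\dots,K$, and the output of each chain sets the timescales of the next
level. The inputs are $h^{n,0}$ for $0\le n\le K$. For $1\le k\le n\le K$, the cell $h^{n,k}$ has
equilibrium $h^{n,k-1}$, decay rate $1$ and timescale
$\mathrm{softplus}(b_k+\ell h_t^{k-1,k-1})$. Its level is $k$. We first compute the values that these
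cells take under ideal averaging, and we then choose the biases $b_k$ and the inputs to realise them.

Write $a_k=a_k^-$ and fix $0<\eta<M$. To each $\xi\in\{-1,1\}^{K+1}$ we assign the input values
\[
  f^{n,0}(\xi)=\xi_{n+1}\Bigl(\theta+(M-\eta)\operatorname{sign}\sum_{k=1}^n a_{k-1}\xi_k\Bigr),
  \qquad 0\le n\le K,
\]
where $\operatorname{sign}0=0$. We take $\theta=0$ in one run and $\theta=\eta$ in the other. All
these values lie in $[-M,M]$, and the runs differ by $\eta$. For $1\le k\le n$ we define a function
of $\xi_{>k}=(\xi_{k+1},\dots,\xi_{K+1})$ by
\[
  f^{n,k}=\frac{\sum_{\xi_k=\pm1}\omega_k\,f^{n,k-1}}{\sum_{\xi_k=\pm1}\omega_k},
  \qquad \omega_k=\exp\bigl(\ell f^{k-1,k-1}\bigr).
\]

By induction, $f^{n,n}=\xi_{n+1}d_n$ for a number $d_n$, with $d_0=\theta$. Indeed, the weight
$\omega_k=\exp(\ell\xi_kd_{k-1})$ then depends only on $\xi_k$, and so
\[
  d_n=\theta+(M-\eta)\,\E\Bigl[\operatorname{sign}\Bigl(\sum_{k=1}^na_{k-1}\xi_k\Bigr)
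      \prod_{k=1}^n\bigl(1+\xi_k\tanh(\ell d_{k-1})\bigr)\Bigr],
\]
with the expectation over uniform signs. For $\theta=0$ every $d_n$ is $0$. For $\theta=\eta$,
expanding the product and using induction gives, as $\eta\to0$,
\[
  d_n=\eta+g\eta\,\E\Bigl|\sum_{k=1}^na_{k-1}\xi_k\Bigr|+O(\eta^2)=\eta a_n+O(\eta^2).
\]

We now prove the following claim by induction on $k$. For every $\varepsilon>0$ there are biases
$b_1,\dots,b_k$, integers $P$ and $T$, and for each $\xi_{>k}$ a word of $P$ sign vectors, with this
property. Suppose that the network starts from any states in $[-M,M]$ and reads the inputs of the
word repeatedly. Then after the first $T$ steps, in both runs, every $h^{n,k}$ with $n\ge k$ stays
within $\varepsilon$ of $f^{n,k}(\xi_{>k})$. For $k=0$ the word is $\xi$ itself, with $P=1$ and
$T=0$.

For $k\ge1$, apply the claim for $k-1$ with a tolerance $\varepsilon'$, and call the resulting
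integers $P'$ and $T'$. Choose a positive integer $I$ with $IP'\ge T'/\varepsilon'$. The word for
$\xi_{>k}$ consists of $I$ copies of the word for $(1,\xi_{>k})$ followed by $I$ copies of the word
for $(-1,\xi_{>k})$, so that $P=2IP'$. Consider the cell $h=h^{n,k}$, with equilibrium $c_t$ and
pre-activation $z_t$. On all but a fraction $\varepsilon'$ of the steps in each half of the word,
$c_t$ and $z_t$ lie within $\varepsilon'$ of $f^{n,k-1}$ and $f^{k-1,k-1}$. On every step they lie
in $[-M,M]$.

Put $\gamma=Pe^{b_k}$, which we take small. The weight of the equilibrium in~\eqref{eq:cell} is
$\operatorname{sigmoid}(b_k+\ell z_t)=(\gamma/P)\,e^{\ell z_t}(1+O(\gamma))$. Here and below the
implied constants depend only on $M$ and $\ell$. The state thus moves by $O(\gamma)$ during one
word. Summing its increments over the word gives
\[
  h_{\mathrm{end}}-f^{n,k}=(1-\gamma\bar\omega)\,(h_{\mathrm{start}}-f^{n,k})
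   +\gamma\,O(\varepsilon'+\gamma),
  \qquad \bar\omega=\frac12\sum_{\xi_k=\pm1}\omega_k\in[e^{-g},e^{g}].
\]
After a number of words that depends only on $\gamma$ and $g$, the state therefore stays within
$O(\varepsilon'+\gamma)$ of $f^{n,k}$. Choosing $\varepsilon'$ small and then $b_k$ sufficiently
negative proves the claim.

For $k=K$, the claim gives two runs whose inputs differ by $\eta$ and whose gap at $h^{K,K}$ is at
least $\eta a_K+O(\eta^2)-2\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives
$\Lambda_K(g)\ge a_K^-$.
\end{proof}

\end{document}
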